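# When does locally sparse estimation keep the nonnull regions? A sharp threshold for the partially functional interaction model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally sparse estimators of functional effects are often defined by minimizing a loss, a concave sparsity penalty and a roughness penalty. Their theory, however, concerns the existence of a good local minimizer. We ask whether the minimizer itself keeps the regions on which the true effects are nonzero, and we answer this for the quantile interaction model and sparse group penalty of Liang, Zhang and Ma. Suppose that the functional covariate is a Gaussian process of order $a$. In a broad tuning range, the global minimizer is consistent, in selection or in estimation, if and only if $\kappa\lambda^2=o(\eta^{a/(a+2)})$. Here $\lambda$ and $\eta$ are the sparsity and roughness parameters, and $\kappa$ multiplies the sparsity penalty. At the critical scale, one constant determines where false zeros appear. Above this scale, the estimate breaks into narrow spikes and its integrated squared error diverges, although its prediction error tends to zero. For Brownian and Ornstein–Uhlenbeck covariates, we obtain an explicit formula for the critical constant and prove that the local true positive rate drops discontinuously there.

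## 1. Introduction

In regression with a functional covariate, it is useful to know which parts of the curve affect the response. Locally sparse estimation addresses this by producing coefficient functions that vanish on subregions [1, 2]. A widely used approach combines an integrated concave penalty with a roughness penalty [3]. Liang, Zhang and Ma [4] extended it to quantile regression with interactions between functional and scalar covariates. They use a sparse group form of the minimax concave penalty (MCP) [5] to respect the "main effect, interaction" hierarchy. A recent convex alternative is given in [6].

The estimators in [3, 4] are defined as minimizers, whereas the theorems provide some local minimizer with good properties. In parametric regression, eigenvalue conditions on the design can close this gap [7]. A functional covariate has a compact covariance operator, which rules out the usual conditions. For example, the B-splines on $M_n$ equal subintervals of $[0,1]$ satisfy $\sum_j\langle X,B_j\rangle^2\le\|X\|^2/M_n$ by the Cauchy–Schwarz inequality. With bounded covariates, the smallest eigenvalue of the spline Gram matrix is therefore $O(M_n^{-2})$. The lower bound of order $M_n^{-1}$ in Condition 3 of [4] thus cannot hold as $M_n\to\infty$.

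There is reason to expect the global minimizer to behave differently. MCP is constant away from zero, so its integral essentially charges for the length of the support. The loss is sensitive mainly to local averages of the coefficient functions. Replacing a nonzero effect by narrow spikes with the same local averages saves penalty and changes the fit very little. Only the roughness penalty resists this. To our knowledge, it has not been asked when that resistance is sufficient.

Related effects are known in the calculus of variations. Charging for the measure of the support can destroy the existence of optimal controls [8], and a small higher order term can select a periodic microstructure [9, 10]. The closest work is that of Gobbino and Picenni [11], who prove staircasing for a regularized Perona–Malik functional with a fidelity term. The cost of a step under higher order regularization is found in [12, 13]. For one coefficient function and $a=1$, the spikes in our Theorem 3 are analogous to the derivative of such a staircase. The results of [11–13] concern transitions much narrower than their spacing. Consistency is decided at the onset of microstructure, where the two lengths are comparable and those limits do not apply.

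This study makes four contributions. First, we give a necessary and sufficient tuning condition for consistency of the global minimizer under a compact covariance operator. It applies to both the functional objective and its B-spline version. Second, at the critical scale, we locate the false zeros and determine their limiting density. This shows that a strong interaction protects the group, whereas a strong main effect does not protect an interaction. Third, above the critical scale, we find the exact orders of the selected length and the prediction error. Fourth, for first order covariates, we solve the scalar limiting problem and prove that the transition is discontinuous.

Section 2 gives the setting and results, Section 3 works out two examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methods

### 2.1 Data and model settings

We observe $n$ independent copies of $(X,\mathbf z,y)$, where $X$ is a curve on $[0,1]$ and $\mathbf z\in\mathbb R^q$, with $q$ fixed. Setting $z_{i0}=1$, the model of [4] is
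$$
y_i=\sum_{k=0}^q z_{ik}\langle X_i,\beta_k^*\rangle+\sum_{k=1}^q z_{ik}\gamma_k^*+\epsilon_i,\qquad \Pr(\epsilon_i\le0)=\tau. \tag{1}
$$
Here $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm. We use $|\cdot|$ for Euclidean norm and Lebesgue measure, and put $\|v\|_X^2=E\langle X,v\rangle^2$.

For $b=(b_0,\dots,b_q)$, write $b_{[0]}=b$ for the whole group and $b_{[k]}=b_k$ for $k\ge1$. The nonnull regions are
$$
S_k=\{t:\beta^*_{[k]}(t)\neq0\},\qquad k=0,\dots,q.
$$
Under the hierarchy, $S_0$ is the nonnull region of the main effect, up to a null set.

### 2.2 Estimation

Let $\mathcal L_n(\beta,\gamma)$ be the average of the loss $\rho_\tau(u)=u(\tau-1\{u<0\})$ over the residuals. The objective of [4] is
$$
\mathcal L_n(\beta,\gamma)+\kappa\sum_{k=1}^q\int_0^1p_{\lambda_1}(|\beta_k|)+\kappa\int_0^1p_{\lambda_2}(|\beta|)+\eta\|\beta''\|^2, \tag{2}
$$
where $p_\lambda$ is MCP with a fixed parameter $\xi$. Define
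$$
\varphi(x)=1-(1-x)_+^2,\qquad \delta_0=\xi\lambda_2,\qquad \delta_k=\xi\lambda_1\ (k\ge1),\qquad \mu_k=\frac{\kappa\delta_k^2}{2\xi}.
$$
The two sparsity terms in (2) then add up to
$$
\operatorname{Pen}(\beta)=\sum_{k=0}^q\mu_k\int_0^1\varphi(|\beta_{[k]}|/\delta_k). \tag{3}
$$
We study two estimators, both denoted by $(\hat\beta,\hat\gamma)$.

The *functional estimator* is any global minimizer of (2) over $H^2(0,1)^{q+1}\times\mathbb R^q$. Its selected regions are $\hat S_k=\{t:\hat\beta_{[k]}(t)\ne0\}$.

The *spline estimator* is any global minimizer of objective (6) in [4]. There, the $\beta_k$ are splines of fixed degree $d\ge2$ on $M_n=\kappa$ equal knot intervals, and $|\beta_{[k]}|$ in (3) is replaced by its root mean square on each interval. We let $\hat S_k$ be the union of the intervals on which this root mean square is at least $\delta_k$. As $\delta_k\to0$ below, this plays the role of the small cutoff in the algorithm of [4].

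### 2.3 The cell problem

The limits are described by a deterministic problem. Fix an integer $a\ge1$. For $b\in\mathbb R^{q+1}$ and $p\in[0,\infty)^{q+1}$, let
$$
W(b;p)=\inf_{L,U}\frac1L\int_0^L\Big(|U|^2+|U^{(a+2)}|^2+\sum_{k=0}^qp_k1\{(b+U^{(a)})_{[k]}\neq0\}\Big), \tag{4}
$$
where $L>0$ and $U\in H_0^{a+2}(0,L)^{q+1}$. The three terms represent lack of fit, roughness and selected length when a constant effect $b$ is replaced by $b+U^{(a)}$. The function $W$ is concave in $p$. Its right and left derivatives in $p_k$ are denoted by $\partial_k^+W\le\partial_k^-W$.

Let $w(\nu)$ be the scalar version of (4), with $q=0$, $b=1$ and $p=\nu$. Define
$$
c_a=\inf_{L,U}\frac{\int_0^L\{U^2+(U^{(a+2)})^2\}}{|\{U^{(a)}=-1\}|},
$$
over scalar $U\in H_0^{a+2}(0,L)$ for which the denominator is positive. This constant is finite, and Plancherel's identity gives $c_a\ge1$. By definition,
$$
w(\nu)=\nu\quad(\nu\le c_a),\qquad w(\nu)<\nu\quad(\nu>c_a). \tag{5}
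$$

### 2.4 Theoretical properties

The following conditions are used.

**Condition 1.** The variables $X$, $\mathbf z$ and $\epsilon$ are independent. The error has a bounded density $f$ that is continuous and positive at zero. The vector $\mathbf z$ has mean zero, identity covariance and finite fourth moments.

**Condition 2.** Each $\beta_k^*$ belongs to $H^2(0,1)$, and $\{\beta_k^*\neq0\}$ is a finite union of intervals. At least one $S_k$ is neither empty nor $[0,1]$.

**Condition 3.** The process $X$ is centered Gaussian and solves
$$
X^{(a)}+\sum_{j<a}\alpha_jX^{(j)}=\sigma\dot{\mathbb B},
$$
where $\sigma>0$ and the $\alpha_j$ are constants, and $\mathbb B$ is a standard Brownian motion independent of the initial values.

Put $\mu=\mu_0$ and
$$
h=\Big(\frac{2\eta}{f(0)\sigma^2}\Big)^{1/(2a+4)},\qquad s=\frac{\eta}{h^4}\asymp\eta^{a/(a+2)},\qquad r=\min\big\{\mu,(\eta\mu^5)^{a/(6a+2)}\big\}.
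$$

**Condition 4.** The ratio $\lambda_2/\lambda_1$ is a positive constant, $\eta\to0$, $\mu\to0$, $\kappa h\to\infty$, and $\eta+(nh)^{-1}=o(r)$.

Condition 1 requires no moments of the error. Condition 3 includes Brownian motion and the Ornstein–Uhlenbeck process ($a=1$), integrated Brownian motions, and Matérn processes with half-integer smoothness. The length $h$ is the bandwidth implied by the roughness penalty, so $\kappa h\to\infty$ says that the knots resolve this bandwidth. The last part of Condition 4 makes the sparsity penalty dominate the usual squared bias and variance of a smoothing spline.

Under these conditions, both estimators exist with probability tending to one. The results hold for every choice of minimizer, with outer probability used if necessary.

**Theorem 1.** *Under Conditions 1–4, the following are equivalent for either estimator.*

1. *$|\hat S_k\,\triangle\,S_k|=o_p(1)$ for $k=0,\dots,q$.*
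2. *$\|\hat\beta-\beta^*\|=o_p(1)$.*
3. *$\kappa\lambda_1^2=o(\eta^{a/(a+2)})$, that is, $\mu/s\to0$.*

Next consider the critical scale, where $\mu_k/s\to m_k\in(0,\infty)$. For $t\in S_0$, let $A(t)=\{k\ge1:\beta_k^*(t)\ne0\}$ and
$$
\nu_0(t)=\frac{m_0+\sum_{k\in A(t)}m_k}{|\beta^*(t)|^2},\qquad
\nu_k(t)=\frac{m_k}{\beta_k^*(t)^2}\quad(k\in A(t)).
$$
Let $\nu(t)$ be the largest of these numbers.

**Theorem 2.** *Assume Conditions 1–4 and $\mu_k/s\to m_k\in(0,\infty)$. For either estimator, every Borel set $B\subset[0,1]$ and every $k$,*
$$
\int_B\partial_k^+W(\beta^*(t);m)\,dt-o_p(1)\le|B\cap\hat S_k|\le\int_B\partial_k^-W(\beta^*(t);m)\,dt+o_p(1). \tag{6}
$$
*Moreover:*

1. *$|\hat S_k\setminus S_k|=o_p(1)$.*
2. *If $B\subset S_0$ and $\nu<c_a$ on $B$, then $|(B\cap S_k)\setminus\hat S_k|=o_p(1)$.*
3. *If $B\subset S_0$, $|B|>0$ and $\nu>c_a$ on $B$, then $\sum_k|(B\cap S_k)\setminus\hat S_k|\ge c$ for some $c>0$, with probability tending to one.*
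4. *If $|B\cap S_k|>0$, then $|B\cap\hat S_k|\ge c$ for some $c>0$, with probability tending to one.*

Parts 3 and 4 show that a weak effect is neither retained nor removed. False zeros and selected points both occupy a positive fraction of every affected interval.

Lemma 1 in the Appendix reduces the density in (6) to the scalar function $w$ in two cases. Derivatives are read as one-sided bounds where $w$ has a corner.

* If $m_0<c_a\beta_0^*(t)^2+\sum_{k\in A(t)}(c_a\beta_k^*(t)^2-m_k)_+$, the group has density one and each active interaction has density $w'(\nu_k(t))$. One strong effect is enough to retain the group. The density of an interaction does not improve however large the main effect is.
* If $\nu_0(t)>\nu_k(t)$ for all $k\in A(t)$, the group and all active interactions have the same density $w'(\nu_0(t))$.

**Theorem 3.** *Assume Conditions 1–4 and $\mu/s\to\infty$, and put*
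$$
\pi_n=r/\mu\asymp(s/\mu)^{(a+2)/(6a+2)}\to0.
$$
*Let $J$ be a closed interval of positive length on which $\beta_k^*$ has no zero. There are constants $c,C>0$ such that the functional estimator satisfies the following with probability tending to one.*

1. *$c\pi_n\le|J\cap\{\hat\beta_k\ne0\}|\le|\hat S_0|\le C\pi_n$.*
2. *The set $J\cap\{\hat\beta_k\ne0\}$ has at least $cr^{-1/(2a)}$ connected components.*
3. *$\int_J(\hat\beta_k-\beta_k^*)^2\ge c/\pi_n$.*
4. *The prediction error $\sum_j\|\hat\beta_j-\beta_j^*\|_X^2+|\hat\gamma-\gamma^*|^2$ lies between $cr$ and $Cr$.*

For $a=1$, the scalar cell problem can be solved. With $D=\cosh L-\cos(\sqrt3L)$, define
$$
K_{0}=\frac13\Big(\coth L+\frac{\sinh L+\sqrt3\sin(\sqrt3L)}D\Big),\qquad
K_1=\frac13\Big(\frac{2\sinh L}D-\coth L\Big),
$$
$$
K_2=\frac13\Big(\coth L+\frac{\sinh L-\sqrt3\sin(\sqrt3L)}D\Big),\qquad
\Psi(L,x)=K_2x^2+\frac{(1+K_0x)^2}{K_1}+\frac{x^3}3.
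$$

**Theorem 4.** *If $a=1$, then*
$$
w(\nu)=\min\Big\{\nu,\ \inf_{L,x>0}\frac{\Psi(L,x)+\nu L}{L+x}\Big\},\qquad c_1=\min_{L,x>0}\frac{\Psi(L,x)}x. \tag{7}
$$
*The last minimum is attained at some $(L_*,x_*)$. For every $\nu>c_1$, both one-sided derivatives of $w$ are at most $L_*/(L_*+x_*)<1$.*

The ratio in the formula for $w$ is the cost of alternating nonzero intervals of length $2L$ with zero intervals of length $2x$. No irregular pattern does better. Since $w'=1$ below $c_1$, the transition is discontinuous. Numerical evaluation gives $L_*\approx3.13$, $x_*\approx1.03$, $c_1\approx8.39$ and $L_*/(L_*+x_*)\approx0.75$. These decimals are not used in the proofs.

## 3. Examples

**Example 1 (tuning).** For coefficient functions of smoothness two, the tuning conditions of [4] permit $\kappa=M_n\asymp n^{1/5}$, $n^{-2/5}\ll\lambda_j\ll1$ and $\eta=o(n^{-1/2})$. Take $\eta=n^{-(2a+4)/(2a+5)}$, which balances $\eta$ and $(nh)^{-1}$. Take $\lambda_j\propto n^{-l}$ with $1/10<l<2/5$. Condition 4 holds, and Theorem 1 shows that the global minimizer is consistent exactly when
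$$
l>\frac1{10}+\frac a{2a+5}.
$$
The boundary is $17/70$ for $a=1$ and $29/90$ for $a=2$. For $a\ge4$, every $l$ in this range gives an inconsistent global minimizer.

**Example 2 (the effective threshold).** Let $X$ be an Ornstein–Uhlenbeck process, and suppose that the main effect is strong at $t$. At the critical scale, interaction $k$ is retained in full where $|\beta_k^*(t)|$ exceeds the limit of
$$
\Big(\frac{\mu_k}{c_1s}\Big)^{1/2}=\xi\lambda_1\Big(\frac{\kappa}{2\xi c_1s}\Big)^{1/2},\qquad s=\Big(\frac{f(0)\sigma^2}2\Big)^{2/3}\eta^{1/3}.
$$
This is larger than the nominal MCP threshold $\xi\lambda_1$ by a diverging factor. Below it, the local true positive rate is at most about three quarters. With the other parameters fixed, the threshold is higher at quantiles where the error density is lower.

## 4. Discussion

An integrated concave penalty needs an upper bound on its strength, and this bound depends on the roughness penalty and the smoothness of the covariate. It becomes more restrictive for smoother covariates. A vanishing prediction error does not show that it has been respected.

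The results concern global minimizers and recovery in Lebesgue measure. An algorithm started from a smooth fit may stop at a different local minimizer. We have not treated non-Gaussian curves or dependence between $X$ and $\mathbf z$. It remains open whether the transition is discontinuous for $a\ge2$, and whether $W$ has a simple form outside the two cases following Theorem 2.

## Appendix

The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

### I. Lemma 1 and remarks

Let $F_L(b;p)$ be the infimum of the average in (4) at fixed $L$, with no boundary conditions on $U$. Define $F_L^\varepsilon$ in the same way, with indicators $1\{|(b+U^{(a)})_{[k]}|>\varepsilon\}$.

**Lemma 1.**

1. *$F_L^\varepsilon\uparrow F_L$ as $\varepsilon\downarrow0$, and $F_L\to W$ as $L\to\infty$.*
2. *For each $\varepsilon>0$, some $(L,U)$ admissible in (4) has average at most $W+\varepsilon$, satisfies $|L^{-1}\int U|\le\varepsilon$, and has $U_k=0$ whenever $b_k=0$.*
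3. *Let $b\ne0$, $A=\{k\ge1:b_k\ne0\}$ and $\bar\nu=(p_0+\sum_Ap_k)/|b|^2$. Then*
$$
W\le p_0+\sum_{k\in A}b_k^2w(p_k/b_k^2),\qquad W\le|b|^2w(\bar\nu). \tag{A.1}
$$
*The first bound is an equality if $p_0\le c_ab_0^2+\sum_A(c_ab_k^2-p_k)_+$. The second is an equality if $\bar\nu\ge p_k/b_k^2$ for all $k\in A$.*

*Proof.* At fixed $L$, a sequence of bounded cost is bounded in $H^{a+2}$. Along a subsequence it converges weakly, and its $a$th derivatives converge uniformly. Fatou's lemma shows that $F_L$ is attained and that $F_L^\varepsilon\uparrow F_L$. Extending a profile in (4) periodically and averaging over windows of length $L$ gives $F_L\le W$.

Let $U$ attain $F_L$. Then $\int U=0$, since adding a constant changes only $\int|U|^2$. Also $U_k=0$ if $b_k=0$, and the total cost is at most $CL$. Within distance $\sqrt L$ of each endpoint there is a unit interval of cost at most $C\sqrt L$. By interpolation, the squared $H^{a+2}$ norm there is also at most $C\sqrt L$.

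Cut $U$ off smoothly across these two intervals. The result is admissible in (4), costs at most $C\sqrt L$ more, and has integral $O(L^{3/4})$ by the Cauchy–Schwarz inequality. This proves parts 1 and 2.

For the first bound in (A.1), take $U_0=0$ and repeat a separate scalar profile for each $k\in A$ over a long common interval. For the second, multiply one scalar profile by $b$.

Conversely, split $p_0=\omega_0+\sum_A\omega_k$ into nonnegative parts. Since $1\{u\ne0\}\ge1\{u_k\ne0\}$,
$$
W\ge b_0^2w(\omega_0/b_0^2)+\sum_{k\in A}b_k^2w\big((p_k+\omega_k)/b_k^2\big),
$$
where the first term is omitted if $b_0=0$. For the first equality, choose $\omega_0\le c_ab_0^2$ and $\omega_k\le(c_ab_k^2-p_k)_+$, and use (5). For the second, choose $\omega_0=\bar\nu b_0^2$ and $\omega_k=\bar\nu b_k^2-p_k$. ∎

Part 2 shows that $W$ does not depend on $p_k$ when $b_{[k]}=0$. Also $F_L(b';p)\ge F_L^\varepsilon(b;p)$ when $|b-b'|\le\varepsilon$. Hence $F_L$ is lower semicontinuous and $W$ is Borel in $b$.

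### II. Preliminary lemmas

Write $\theta=(v,g)=(\beta-\beta^*,\gamma-\gamma^*)$ and
$$
\Delta_i(\theta)=\sum_{k=0}^qz_{ik}\langle X_i,v_k\rangle+\mathbf z_i^\top g,\qquad
\|\theta\|_n^2=\frac{f(0)}2E\Delta_1(\theta)^2+\eta\|v''\|^2.
$$
Condition 1 gives $E\Delta_1^2=\sum_k\|v_k\|_X^2+|g|^2$. Note that $s=f(0)\sigma^2h^{2a}/2$. Let $Y=\sum_{j<a}\alpha_jX^{(j)}$, which is continuous in mean square.

**Lemma 2.**

1. *Each $\theta$ has a representation $v=V^{(a)}+\sum_{j<a}(-1)^{a-j}\alpha_jV^{(j)}$ with $\sigma\|V_k\|\le\|v_k\|_X$. For small $h$, the quantity $\mathcal E=h^{-2a}\|V\|^2+h^4\|V^{(a+2)}\|^2$ satisfies*
$$
\mathcal E\le(1+Ch)\|\theta\|_n^2/s,\qquad\|v\|^2\le C\mathcal E,\qquad\|v-V^{(a)}\|_\infty^2\le Ch\mathcal E. \tag{A.2}
$$
2. *For scalar $V\in H_0^a(0,1)$, $\|V^{(a)}\|_X\le\sigma\|V\|+(E\langle Y,V\rangle^2)^{1/2}\le C\|V\|$.*
3. *If a scalar $v$ is orthogonal to the polynomials of degree less than $a$ on each interval $I$ of a partition, then*
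$$
\|v\|_X^2\le C\sum_I|I|^{2a-1}\Big(\int_I|v|\Big)^2\le C\max_I|I|^{2a}\|v\|^2.
$$

*Proof.* For part 1, solve the differential equation with $V^{(j)}(1)=0$ for $j<a$. Integration by parts writes $(-1)^a\langle X,v_k\rangle$ as $\sigma\int V_k\,d\mathbb B$ plus a linear function of the initial values. Independence gives $\sigma\|V_k\|\le\|v_k\|_X$.

Interpolation gives $h^{j-a}\|V^{(j)}\|\le C\mathcal E^{1/2}$ for $j\le a+2$. Therefore $h^i\|(v-V^{(a)})^{(i)}\|\le Ch\mathcal E^{1/2}$ for $i=0,1,2$. Together with $\|u\|_\infty^2\le C(h^{-1}\|u\|^2+h\|u'\|^2)$, this yields (A.2).

Part 2 follows from $(-1)^a\langle X,V^{(a)}\rangle=\sigma\int V\,d\mathbb B-\langle Y,V\rangle$. In part 3, $v=V^{(a)}$ with $V\in H_0^a(I)$ and $|V|\le|I|^{a-1}\int_I|v|$ on each $I$, so part 2 applies. ∎

In particular, for each large $n$, $\|\cdot\|_n$ is a Hilbert norm equivalent to that of $H^2(0,1)^{q+1}\times\mathbb R^q$. Up to a constant, objective (2) equals $R_n(\theta)+\operatorname{Pen}(\beta)$, where
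$$
R_n(\theta)=\mathcal L_n(\beta,\gamma)-\mathcal L_n(\beta^*,\gamma^*)+\eta\big(\|\beta''\|^2-\|\beta^{*\prime\prime}\|^2\big).
$$
The function $R_n$ is convex and vanishes at zero.

**Lemma 3.** *Fix $K>0$.*

1. *$\sup_{\|\theta\|_n^2\le Kr}\big|R_n(\theta)-\|\theta\|_n^2\big|=o_p(r)$.*
2. *There is $G_n=o_p(\kappa\lambda_1)$ such that $|\mathcal L_n(\beta+u,\gamma)-\mathcal L_n(\beta,\gamma)|\le G_n\int|u|$ whenever $\|\theta\|_n^2\le Kr$ and $\int|u|\le\sqrt\mu$.*

*Proof.* Let $N_i=\sup_{\|\theta\|_n\le1}|\Delta_i(\theta)|$. Then $EN_1^2$ is the trace of the form $E\Delta_1^2$ relative to $\|\cdot\|_n^2$.

Require $g=0$ and that each $v_k$ be orthogonal to the polynomials of degree at most $a$ on $j$ equal subintervals. This defines a subspace of codimension at most $Cj$. On it, Lemma 2(3) and the Poincaré inequality give
$$
E\Delta_1^2\le Cj^{-2a-4}\|v''\|^2\le C(jh)^{-2a-4}\|\theta\|_n^2.
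$$
By the min–max principle, $EN_1^2\le C\sum_j\min\{1,(jh)^{-2a-4}\}\le C/h$.

The loss is 1-Lipschitz. By symmetrization and contraction [14], the expected supremum of the centered loss difference over the ball is at most
$$
C\sqrt{rEN_1^2/n}\le C\sqrt{r/(nh)}=o(r).
$$
Next,
$$
E\{\rho_\tau(\epsilon-x)-\rho_\tau(\epsilon)\}=\int_0^x\{\Pr(\epsilon\le t)-\tau\}\,dt=x^2\{f(0)/2+\omega(x)\},
$$
where $\omega$ is bounded and tends to zero at zero. Conditions 1 and 3 give $E\Delta_1^4\le C(E\Delta_1^2)^2$. Since $r\to0$, the Cauchy–Schwarz inequality gives $E\{\Delta_1^2\omega(\Delta_1)\}=o(r)$ uniformly on the ball. Finally, $|2\eta\langle\beta^{*\prime\prime},v''\rangle|\le C\sqrt{\eta r}=o(r)$. This proves part 1.

For part 2, let $\tilde{\mathbf z}_i=(1,\mathbf z_i^\top)^\top$ and $Z_i=|\tilde{\mathbf z}_i|\,\|X_i\|_\infty$. Along the segment from $\beta$ to $\beta+u$, we have $|\Delta_i|\le\sqrt\mu(\sqrt KN_i+Z_i)$. Integrating the derivative of the loss along the segment shows that we may take
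$$
G_n=\Big\|\frac1n\sum_i(\tau-1\{\epsilon_i<0\})\tilde{\mathbf z}_iX_i\Big\|_\infty+\frac1n\sum_iZ_i1\{|\epsilon_i|\le\sqrt\mu(\sqrt KN_i+Z_i)\}.
$$
Given the errors and scalar covariates, each coordinate of the first average is distributed as an $O_p(n^{-1/2})$ multiple of $X$. The second average has expectation $O(\sqrt{\mu/h})$, because $f$ is bounded. Since $\kappa\lambda_1\asymp\sqrt{\kappa\mu}$, Condition 4 completes the proof. ∎

**A comparison function.** Divide $[0,1]$ into equal intervals of length $\ell$, and fix $\pi\in(0,1)$. Divide each interval into $a$ equal parts. At the midpoint of each part, place a rescaled copy of a fixed smooth bump, of width $\pi\ell/a$.

Let $\beta_k$ be the combination of these bumps that has the same moments of order less than $a$ as $\beta_k^*$ on each interval. After rescaling, the moment matrix is a fixed Vandermonde matrix times a bounded unit triangular matrix. The masses of the bumps are therefore $O(\ell)$, uniformly in $\pi$. With $\gamma=\gamma^*$, Lemma 2(3) gives
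$$
\|\theta\|_n^2\le C(\ell^{2a}+\eta\pi^{-5}\ell^{-4}),\qquad|\{\beta\ne0\}|\le\pi. \tag{A.3}
$$

**Localization.** Until Appendix IV, we consider the functional estimator. There is a deterministic competitor with $\|\theta\|_n^2+\operatorname{Pen}\le Cr$. If $r=\mu$, use the truth. Otherwise use (A.3) with $\ell\asymp r^{1/(2a)}$ and $\pi=r/\mu$, noting that $\eta\mu^5=r^{6+2/a}$.

Fix $K$ large. By Lemma 3(1) and convexity, with probability tending to one, $R_n\ge\sqrt{Kr}\,\|\theta\|_n/2$ outside the ball $\|\theta\|_n^2\le Kr$. The objective is then coercive and weakly lower semicontinuous, so minimizers exist. All of them satisfy
$$
\|\hat\theta\|_n^2+\eta\|\hat\beta''\|^2+\operatorname{Pen}(\hat\beta)\le Cr. \tag{A.4}
$$

Choose events of probability tending to one on which the $o_p$ bounds in Lemma 3 hold as deterministic $o$ bounds. From now on we work along an arbitrary sequence of samples from these events, with arbitrary minimizers. A limit, or a positive lower limit, that holds along every such sequence holds uniformly on the events. This gives the probability statements in the theorems.

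The next lemma turns small values into exact zeros. Its first step is an energy iteration of De Giorgi type. Compact support in fourth order variational problems has been studied in [15].

**Lemma 4.** *For every $k$,*
$$
|\hat S_k|\le\int_0^1\varphi(|\hat\beta_{[k]}|/\delta_k)+o(1),\qquad|\hat S_k|\le Cr/\mu.
$$

*Proof.* Let $\ell_0=(\eta\delta_k^2/\mu_k)^{1/4}=(2\xi\eta/\kappa)^{1/4}$. Consider an interval $I=[t_1,t_1+\Lambda\ell_0]$, where $\Lambda\ge1$ stays bounded as $n\to\infty$. For $x\in[0,1]$, put
$$
u(x)=\frac{\hat\beta_{[k]}(t_1+\Lambda\ell_0x)}{\delta_k\Lambda^2}.
$$
On $I$, the roughness of $\hat\beta_{[k]}$ and the $k$th term of (3) add up to $\mu_k|I|\int_0^1\{|u''|^2+\varphi(\Lambda^2|u|)\}$.

*Step 1. There is a constant $\varepsilon_0\in(0,1)$ such that, for large $n$, $\|u\|_\infty\le\varepsilon_0$ implies $u=0$ on $[1/4,3/4]$.*

Replace $u$ by $\zeta u$, where $0\le\zeta\le1$ is smooth and equals one near the endpoints. The other sparsity terms do not increase. Lemma 3(2) applies because $\delta_k=o(\sqrt\mu)$, and $G_n\delta_k\Lambda^2/\mu_k\to0$. Minimality gives
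$$
\int\{|u''|^2+\varphi(\Lambda^2|u|)\}\le\int\{|(\zeta u)''|^2+\varphi(\Lambda^2\zeta|u|)\}+\frac12\int(1-\zeta)|u|.
$$
Let $\mathcal A(\varrho)$ and $\mathcal Y(\varrho)$ be the integrals of $|u''|^2+\varphi(\Lambda^2|u|)$ and of $|u|^2$ over $\{|x-1/2|<\varrho\}$. For $1/4\le\varrho<\varrho'<1/2$, take $\zeta=0$ inside radius $\varrho$ and $\zeta=1$ outside radius $\varrho'$. Use $|u|\le\varphi(\Lambda^2|u|)$, and interpolate $u'$ on the two transition intervals. This gives
$$
\mathcal A(\varrho')\le C\{\mathcal A(\varrho')-\mathcal A(\varrho)\}+C(\varrho'-\varrho)^{-4}\mathcal Y(\varrho')+\tfrac12\mathcal A(\varrho').
$$
Thus $\mathcal A(\varrho)\le c'\mathcal A(\varrho')+C(\varrho'-\varrho)^{-4}\mathcal Y(\varrho')$ with a constant $c'<1$. Iterating over radii with geometrically decreasing gaps removes the first term [16, Chapter V, Lemma 3.1]:
$$
\mathcal A(\varrho)\le C(\varrho'-\varrho)^{-4}\mathcal Y(\varrho').
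$$
Within radius $\varrho$, we have $\int|u|\le\min\{1,\mathcal A(\varrho)\}$ and $\sup|u|\le C(\int|u|+\|u''\|)\le C\mathcal A(\varrho)^{1/2}$. Hence
$$
\mathcal Y(\varrho)\le C\mathcal A(\varrho)^{3/2}\le C(\varrho'-\varrho)^{-6}\mathcal Y(\varrho')^{3/2}.
$$
At the radii $1/4+2^{-j-3}$, this reads $\mathcal Y_{j+1}\le C64^j\mathcal Y_j^{3/2}$. It forces $\mathcal Y_j\to0$ when $\mathcal Y_0\le\varepsilon_0^2$ is small enough.

*Step 2.* Given $K'\ge1$, choose an integer $N\ge8$ with $N^{-2}+(4+\sqrt{K'})/N\le\varepsilon_0$. Suppose that $\Lambda\ge N$, that $\int|u''|^2\le K'$, and that each of the $N$ equal parts of $I$ contains a point where $|\hat\beta_{[k]}|<\delta_k$.

Using the points in the first and last parts gives $\|u'\|_\infty\le4+\sqrt{K'}$. Using all the points then gives $\|u\|_\infty\le\varepsilon_0$. By Step 1, $\hat\beta_{[k]}$ vanishes on the middle half of $I$.

*Step 3.* Let $\mathcal T=\{0<|\hat\beta_{[k]}|<\delta_k\}$. Step 2 implies that any interval with $\Lambda\ge N$ and $\eta\int_I|\hat\beta_{[k]}''|^2\le K'\mu_k|I|$ has one of its $N$ parts disjoint from $\mathcal T$.

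Fix $j$. Partition $[0,1]$ into equal intervals of length between $N^j\ell_0$ and $2N^j\ell_0$, and subdivide $j$ times into $N$ parts. By (A.4), the maximal intervals violating the energy bound have total length at most $C/K'$. Among the other intervals, each subdivision excludes a fraction $1/N$. Therefore
$$
\limsup|\mathcal T|\le C/K'+(1-1/N)^j.
$$
Letting $j\to\infty$ and then $K'\to\infty$ proves the first assertion.

*Step 4.* Take $K'=1$ and $\Lambda=N$. If $\int\{|u''|^2+\varphi(\Lambda^2|u|)\}<1/N$, Step 2 applies. Thus an interval whose middle half meets $\hat S_k$ carries roughness and sparsity penalty at least $\mu_k|I|/N$.

Cover $[0,1]$, apart from end pieces of length $O(\ell_0)$, by the middle halves of intervals with bounded overlap. Then (A.4) gives $|\hat S_k|\le C(r/\mu+\ell_0)$. Finally, $\ell_0\le C\eta^{1/4}\le C\eta^{a/(6a+2)}\le Cr/\mu$ for large $n$. ∎

### III. Proofs of Theorems 1–3

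#### Proof of Theorem 2

Here $r\asymp\mu\asymp s$. Let $V$ correspond to $\hat\theta$ in Lemma 2. By (A.2) and (A.4), the measures $(h^{-2a}|V|^2+h^4|V^{(a+2)}|^2)\,dt$ have bounded mass. Pass to any subsequence along which they converge weakly to a measure $e$, and $1_{\hat S_k}$ converges weak-$*$ to a function $\vartheta_k$ for each $k$. Let $e'$ be the density of the absolutely continuous part of $e$.

*Lower bound.* Fix $t_0,L,\varepsilon,p$, and put $b=\beta^*(t_0)$. Let $J$ be a short closed interval centered at $t_0$. Fill it with cells $[t_1,t_1+Lh]$, leaving a remainder shorter than $Lh$. On each cell put $U(x)=h^{-a}V(t_1+hx)$.

By (A.2) and continuity of $\beta^*$, we have $|b+U^{(a)}(x)-\hat\beta(t_1+hx)|\le\varepsilon/2$ for large $n$. Hence $|(b+U^{(a)})_{[k]}|\le\varepsilon$ off $\hat S_k$. Summing over the cells and passing to the limit gives
$$
e(J)+\int_Jp\cdot\vartheta\ge|J|F_L^\varepsilon(b;p).
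$$
Shrink $J$ to $t_0$ and apply Lemma 1(1). For almost every $t$,
$$
e'(t)+p\cdot\vartheta(t)\ge W(\beta^*(t);p)\quad\text{for all }p. \tag{A.5}
$$

*Upper bound.* Fix a small $\varepsilon>0$. For all but finitely many $t_0$, the components with $b_k=\beta_k^*(t_0)=0$ vanish near $t_0$. For such $t_0$, choose $(L,U)$ from Lemma 1(2), with $p=m$.

If $b_k\neq0$, let $u_k=b_k+U_k^{(a)}$. Obtain $\tilde u_k$ by setting $u_k$ to zero on all but finitely many components of $\{(u_k,u_k')\ne0\}$, retaining those at the endpoints. Then $\tilde u_k$ can be made arbitrarily close to $u_k$ in $H^2$. Its support is a finite union of intervals and is contained in $\{u_k\ne0\}$ up to a null set.

Choose smooth $\chi_0,\dots,\chi_{a-1}$, supported in one interior interval of length $\varepsilon L$, with $\int x^i\chi_j=1\{i=j\}$ for $i<a$. On each cell of length $Lh$ in a short interval $J$ centered at $t_0$, define
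$$
\beta_k(t_1+hx)=\beta_k^*(t_1+hx)\frac{\tilde u_k(x)}{b_k}-\sum_{j<a}d_{kj}\chi_j(x).
$$
The constants $d_{kj}$ are chosen to cancel the moments of order less than $a$ of $\beta_k-\beta_k^*$ on the cell. Components with $b_k=0$ remain zero.

Then $\beta-\beta^*=\tilde U^{(a)}(x)$ on the cell, with $\tilde U\in H_0^{a+2}(0,L)^{q+1}$ and
$$
\|\tilde U-U\|_{H^{a+2}}\le C_{t_0,\varepsilon}\big(\|\tilde u-u\|_{H^2}+\|\beta^*(t_1+h\,\cdot)-b\|_{H^2(0,L)}\big).
$$
The right side is arbitrarily small, uniformly over the cells, when $\tilde u$ is close to $u$, $J$ is short and $n$ is large. We may therefore assume that $\|\tilde U-U\|_{H^{a+2}}\le\varepsilon\sqrt L$.

By the Lebesgue differentiation and Vitali covering theorems, finitely many disjoint such intervals cover all but length $\varepsilon$ of $[0,1]$ and satisfy
$$
|J|\,W(\beta^*(t_0);m)\le\int_JW(\beta^*;m)+\varepsilon|J|.
$$
Set $\beta=\beta^*$ outside their cells, and set $\gamma=\gamma^*$. Then $v=\tilde V^{(a)}$, where $\tilde V=h^a\tilde U$ on the cells and $\tilde V=0$ elsewhere.

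The cell averages of $\tilde V$ are at most $2\varepsilon h^a$ in norm, and $\|\tilde V\|\le Ch^a$. Mean square continuity of $Y$ gives $(E\langle Y,\tilde V_k\rangle^2)^{1/2}\le h^a\{C\varepsilon+o(1)\}$. By Lemma 2(2),
$$
\frac{\|\theta\|_n^2}s+\sum_km_k|\{\beta_{[k]}\neq0\}|\le\int_0^1W(\beta^*;m)+C\varepsilon+o(1), \tag{A.6}
$$
where $C$ does not depend on $\varepsilon$.

*Conclusion.* Compare $\hat\theta$ with this competitor and let $\varepsilon\downarrow0$. Lemmas 2–4 give
$$
e([0,1])+\int_0^1m\cdot\vartheta\le\int_0^1W(\beta^*;m).
$$
Thus (A.5) is an equality at $p=m$ for almost every $t$. It follows that $\vartheta(t)$ is a supergradient of $W(\beta^*(t);\cdot)$ at $m$, so $\partial_k^+W\le\vartheta_k\le\partial_k^-W$. The subsequence was arbitrary, which proves (6).

Off $S_k$, $W$ does not depend on $p_k$. This proves part 1.

If $\nu(t)<c_a$, Lemma 1(3) and (5) give $W(\beta^*(t);p)=p_0+\sum_{A(t)}p_k$ for $p$ near $m$. This proves part 2.

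If $\nu(t)>c_a$, one of the two bounds in (A.1) gives
$$
m\cdot\vartheta(t)\le W(\beta^*(t);m)<\sum_km_k1_{S_k}(t).
$$
Integrating over $B$ proves part 3.

Finally, (A.2) shows that $\hat v$ is bounded in $L^2$, that $V\to0$ and that $\hat v-V^{(a)}\to0$. Hence $\hat\beta\to\beta^*$ weakly in $L^2$, and
$$
\int_B|\beta_{[k]}^*|^2=\lim\int_B\beta^*_{[k]}\cdot\hat\beta_{[k]}\le C\liminf|B\cap\hat S_k|^{1/2}.
$$
This proves part 4. ∎

#### Proof of Theorem 3

The upper bounds follow from (A.4) and Lemma 4. Put $\vartheta=|J\cap\{\hat\beta_k\ne0\}|$ and $\mathcal D=\|V_k\|^2$, with $V$ as in Lemma 2. Then $\vartheta\le C\pi_n$ and $\mathcal D\le Cr$. Also $\mathcal D>0$ for large $n$, since $\vartheta\to0$ excludes $\hat\beta_k=\beta_k^*$.

Let $\ell=K'\mathcal D^{1/(2a)}$, where $K'$ is a large constant. Place $\lfloor|J|/\ell\rfloor$ disjoint intervals of length $\ell$ in $J$. By Markov's inequality, at least a quarter of them satisfy all of
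$$
\int_IV_k^2\le C\ell\mathcal D,\qquad\int_I(\hat\beta_k'')^2\le C\ell r/\eta,\qquad|I\cap\{\hat\beta_k\ne0\}|\le C\ell\vartheta,
$$
with $C$ independent of $K'$.

Let $\chi_I$ be a fixed nonnegative smooth bump rescaled to such an interval. Integration by parts gives
$$
\Big|\int\chi_I\hat v_k\Big|\le C\ell^{1/2-a}\Big(\int_IV_k^2\Big)^{1/2}\le C\ell(K')^{-a}.
$$
Since $\beta_k^*$ is bounded away from zero on $J$, taking $K'$ large gives $\int_I|\hat\beta_k|\ge c\ell$.

Let $\omega=|I\cap\{\hat\beta_k\ne0\}|$, which is less than $\ell$ for large $n$. Both $\hat\beta_k'$ and $\hat\beta_k''$ vanish almost everywhere on $\{\hat\beta_k=0\}$. Integrating twice from a common zero of $\hat\beta_k$ and $\hat\beta_k'$ gives $\sup_I|\hat\beta_k|\le\omega^{3/2}\|\hat\beta_k''\|_{L^2(I)}$. Hence
$$
c\ell\le\int_I|\hat\beta_k|\le C(\ell\vartheta)^{5/2}(\ell r/\eta)^{1/2}.
$$
Because $\eta/r=\pi_n^5r^{2/a}$, this rearranges to
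$$
(\vartheta/\pi_n)^5(\mathcal D/r)^{2/a}\ge c.
$$
Both factors are bounded above, so both are bounded below. Together with $\sigma^2\mathcal D\le\|\hat v_k\|_X^2$, this proves parts 1 and 4.

Each of the at least $c/\ell$ chosen intervals contains a zero and a nonzero value of $\hat\beta_k$. A component of $\{\hat\beta_k\ne0\}$ can meet at most two of them, which proves part 2. Finally, $\int_J|\hat\beta_k|\ge c$ implies $\int_J\hat\beta_k^2\ge c/\vartheta$. Since $\beta_k^*$ is bounded, part 3 follows. ∎

#### Proof of Theorem 1

Suppose that $\mu/s\to0$, so that $r=\mu$ eventually. By (A.2) and (A.4), $\|\hat\beta-\beta^*\|^2\le C\mu/s\to0$. This gives statement 2 and $|S_k\setminus\hat S_k|\to0$. Comparison with the truth, using Lemmas 3 and 4, gives
$$
\sum_k\mu_k|\hat S_k|\le\sum_k\mu_k|S_k|+o(\mu).
$$
Therefore $|\hat S_k\setminus S_k|\to0$, and statement 1 holds.

Otherwise, take a subsequence along which $\mu/s$ has a limit in $(0,\infty]$. If the limit is infinite, then $|\hat S_0|\to0$ by Theorem 3. If it is finite, Condition 2 provides a boundary point of some $S_k$ at which $\beta^*_{[k]}$ tends to zero. Then $\nu>c_a$ on an adjacent interval, and Theorem 2(3) applies.

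In both cases, $\sum_k|S_k\setminus\hat S_k|$ is bounded away from zero. So is $\sum_k\int_{S_k\setminus\hat S_k}|\beta^*_{[k]}|^2$, because the integrands are fixed and positive. Statements 1 and 2 both fail. ∎

### IV. The spline estimator

Write $M=M_n$. By the definition of $\hat S_k$, the discrete penalty is at least $\sum_k\mu_k|\hat S_k|$, which replaces Lemma 4. Equivalence of norms on polynomials gives $|\hat\beta_{[k]}|\le C\delta_k\to0$ off $\hat S_k$. This suffices wherever the proofs of Theorems 1 and 2 used vanishing off $\hat S_k$. Existence follows from the coercivity of $R_n$. It remains to replace the competitors by splines.

A local quasi-interpolant $\Pi_0$ reproducing polynomials of degree $d$ satisfies
$$
M^2\|\Pi_0u-u\|+\|(\Pi_0u-u)''\|\le C\,\Omega(u'',1/M),
$$
where $\Omega$ is the $L^2$ modulus of continuity [17, Chapter 6]. Its value at a point depends only on $u$ within distance $C/M$.

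Group the knot intervals into blocks of between $a+d$ and $2(a+d)$ intervals. Each block contains the supports of $a$ consecutive translates of a B-spline. Their moment matrix is invertible, as in the construction of (A.3). On each block, add the combination that cancels the moments of order less than $a$ of $\Pi_0u-u$. By scaling, its $L^2$ norm is at most a constant times that of the error on the block. The norm of its second derivative is at most $CM^2$ times that of the error.

The resulting spline $\Pi u$ vanishes at distance greater than $C/M$ from the support of $u$. Since $Mh\to\infty$, Lemma 2(3) gives
$$
\|\Pi u-u\|_X^2+\eta\|(\Pi u-u)''\|^2\le C\eta\,\Omega(u'',1/M)^2. \tag{A.7}
$$
Each competitor used below has a support consisting of $O(1/h)$ intervals, so $\Pi$ enlarges it by $o(1)$.

If $\mu/s$ is bounded, the error (A.7) for $\beta^*$ is $O(\eta)=o(\mu)$. Thus $\Pi\beta^*$ gives (A.4) and the comparison needed when $\mu/s\to0$.

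For the competitor in (A.6), $h^2\beta''$ is within $C\varepsilon+o(1)$ in $L^2$ of a function that equals a fixed periodic function of $t/h$ on each of finitely many intervals, up to a shift. Since $Mh\to\infty$, we obtain $\Omega(h^2\beta'',1/M)\le C\varepsilon+o(1)$. The error (A.7) is at most $s\{C\varepsilon^2+o(1)\}$, so (A.6) and Theorem 2 remain valid.

If $\mu/s\to\infty$, apply $\Pi$ to the function in (A.3), with $\ell\asymp h$ and fixed $\pi$. The result has $\|\theta\|_n^2=O(s)=o(r)$ and penalty at most $C\mu\{\pi+o(1)\}$. Lemma 3 and convexity give $\inf R_n\ge-o(r)$. Hence $\limsup|\hat S_0|\le C\pi$ for every $\pi$, so $|\hat S_0|\to0$. This completes Theorem 1 for the spline estimator. ∎

### V. Proof of Theorem 4

Change the sign of $U$, so that the sparsity term is $\nu1\{U'\ne1\}$.

*The cost of one nonzero interval.* Let $T_L(x)$ be the minimum of $\int_0^L\{U^2+(U''')^2\}$ over odd $U\in H^3(-L,L)$ with
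$$
U(L)=-x,\qquad U'(L)=1,\qquad U''(L)=0.
$$
The minimizer solves $U^{(6)}=U$. With $\phi=U^{(4)}(L)$, it is
$$
U(t)=\frac13\sum_{\omega\in\{1,e^{\pm i\pi/3}\}}(-x+\phi\omega^2)\frac{\sinh\omega t}{\sinh\omega L}.
$$
The averages of $\omega\coth\omega L$, $\omega^3\coth\omega L$ and $\omega^5\coth\omega L$ over these three roots are $K_0$, $-K_1$ and $K_2$. Therefore
$$
1=U'(L)=-xK_0-\phi K_1,\qquad U^{(5)}(L)=-xK_2+\phi K_0.
$$
Taking $x=0$ shows that $K_1\neq0$. Integration by parts gives
$$
T_L(x)=-\phi-xU^{(5)}(L)=K_2x^2+(1+K_0x)^2/K_1.
$$
Thus $\Psi=T_L(x)+x^3/3$, and $K_1=1/T_L(0)>0$.

Also $K_0>0$: the sine in its definition is nonnegative if $L\le\pi/\sqrt3$, and $\sinh L>\sqrt3$ otherwise. The quadratic $T_L$ is nonnegative on $\mathbb R$ and has positive derivative at zero. It is therefore increasing on $[0,\infty)$.

*The formula for $w$.* Denote the claimed value of $w(\nu)$ by $\bar w$. Join the minimizer on $[-L,L]$ to a segment of slope one running from $-x$ to $x$. This is one period of a locally $H^3$ function with average cost $(\Psi+\nu L)/(L+x)$. Repeating it and cutting off at the ends shows that $w(\nu)\le\bar w$.

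For the converse, regard an admissible $U$ as a function on a circle. We must show that
$$
\int\{U^2+(U''')^2+\nu1\{U'\ne1\}-\bar w\}\ge0. \tag{A.8}
$$
The closed set $\mathcal Z=\{U'=1,\ U''=0\}$ differs from $\{U'=1\}$ by a countable set. If it is empty, (A.8) follows from $\nu\ge\bar w$. Otherwise its complement consists of arcs $(t_j,t_j')$ of lengths $2L_j$.

Let $\Gamma$ be a primitive of $(\bar w-u^2)_+$. On $\mathcal Z$, we have $U^2-\bar w\ge-(\Gamma\circ U)'$. Since $(\Gamma\circ U)'$ integrates to zero around the circle,
$$
\int_{\mathcal Z}(U^2-\bar w)\ge\sum_j\{\Gamma(U(t_j'))-\Gamma(U(t_j))\}.
$$
It is therefore enough to prove, for each arc, that
$$
\int_{t_j}^{t_j'}\{U^2+(U''')^2\}+2(\nu-\bar w)L_j\ge\Gamma(U(t_j))-\Gamma(U(t_j')). \tag{A.9}
$$
Let $x=\{U(t_j)-U(t_j')\}/2$. If $x\le0$ or $\bar w=0$, the right side is nonpositive. Otherwise put $x'=\min\{x,\sqrt{\bar w}\}$. Since $\Gamma'$ is even and nonincreasing on $[0,\infty)$, the right side is at most
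$$
\int_{-x}^x\Gamma'=2(\bar wx'-x'^3/3).
$$
Taking the odd part of $U$ about the midpoint of the arc does not increase the integral in (A.9), and gives a function admissible for $T_{L_j}(x)$. The left side is thus at least $2T_{L_j}(x')+2(\nu-\bar w)L_j$. Now (A.9) follows from $\Psi(L_j,x')+\nu L_j\ge\bar w(L_j+x')$, which holds by the definition of $\bar w$.

This proves the formula for $w$. By (5), it also gives $c_1=\inf\Psi(L,x)/x$.

*Attainment and discontinuity.* The function defined by $U(3t)=3t-(15t-10t^3+3t^5)/2$ is admissible for $T_3(1)$. It gives
$$
c_1\le\frac{59}{11}+\frac{80}{27}+\frac13<8.7.
$$
Consider the set on which $\Psi/x\le8.7$. The term $x^3/3$ bounds $x$ above. The function $T_L(0)$ is positive and continuous, and tends to $3$ as $L\to\infty$. It is at least $L^{-3}$, because an admissible $U'$ has a zero while $U'(L)=1$ and $U''(L)=0$. Since $\Psi\ge T_L(0)$, both $x$ and $L$ are bounded away from zero on this set.

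As $L\to\infty$, $(K_0,K_1,K_2)\to(2/3,1/3,2/3)$. Uniformly over the remaining range of $x$,
$$
\Psi(L,x)/x\to2x+4+3/x+x^2/3>4+2\sqrt6>8.8.
$$
Hence $L$ is bounded above as well, and the infimum is attained at some $(L_*,x_*)$.

By (7),
$$
w(\nu)\le\frac{c_1x_*+\nu L_*}{L_*+x_*},
$$
with equality at $\nu=c_1$. The right derivative of $w$ at $c_1$ is therefore at most $L_*/(L_*+x_*)$. By concavity, the same bound holds for both one-sided derivatives at every $\nu>c_1$. ∎
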